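# The Gradient Complexity of Uniform Stability: Optimal Trade-offs between Optimization and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The testing error of stochastic gradient descent (SGD) is commonly bounded by its optimization error plus its uniform stability. Step sizes and averaging weights are then tuned to balance the two. We determine the best balance that **any first-order algorithm** can reach. For convex Lipschitz losses in high dimension, with $n$ examples, optimization error $\epsilon$ and $T\gtrsim\epsilon^{-2}$ gradient evaluations, the smallest possible uniform stability is
$$
\Theta\left(\min\Big\{1,\frac1{n\epsilon}\Big\}+\min\Big\{1,\frac1{n\epsilon^2}\Big\}\frac1{\epsilon\sqrt T}\right).
$$
The lower bound holds for all adaptive randomized algorithms. A two-stage SGD with polynomially increasing averaging weights attains it. In particular, $\Theta(n^2)$ gradients are necessary and sufficient to certify the rate $1/\sqrt n$ through uniform stability, although $n$ gradients suffice to attain that rate. We also find the optimal trade-off for strongly convex losses. For $L$-smooth convex losses, we show that the certificate costs $\min\{n^2,\,n+n^{3/4}\sqrt L\}$ gradients, up to logarithmic factors.

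## 1 Introduction

Given a sample $\mathcal S=(z_1,\dots,z_n)$ from an unknown distribution, a model is typically trained by approximately solving
$$
\min_{x\in\Omega}F_{\mathcal S}(x)=\frac1n\sum_{i=1}^n f(x;z_i).
$$
SGD does so with the update $x_{t+1}=\Pi_\Omega[x_t-\eta_t\nabla f(x_t;z_{i_t})]$, where $i_t$ is a uniformly random index and $\Pi_\Omega$ is the Euclidean projection. It then returns some combination of its iterates.

The real goal is a small testing error $F(x)=E_z f(x;z)$. The output $x_{\mathcal S}$ of any algorithm satisfies
$$
EF(x_{\mathcal S})-\min_\Omega F\le
\underbrace{E\big[F_{\mathcal S}(x_{\mathcal S})-\min_\Omega F_{\mathcal S}\big]}_{\text{optimization error}}
+\underbrace{E\big[F(x_{\mathcal S})-F_{\mathcal S}(x_{\mathcal S})\big]}_{\text{generalization error}}.
$$
Since Hardt et al. (2016), uniform stability has been the standard way to control the last term.

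Guo, Yan and Yang (2020) used this approach to study polynomially increased weighted averaging (PIWA), which gives $x_t$ a weight proportional to $t^\alpha$. They described how $\alpha$ trades one error against the other. Their results are upper bounds for one family of methods, and their stability bounds require smoothness. The underlying question remained open: *with a given number of gradient evaluations, what is the best trade-off that any averaging scheme, or any other algorithm, can achieve?*

We answer this question up to constants for convex and for strongly convex Lipschitz losses. For smooth losses we answer it at the statistically optimal rate, up to logarithms. The table gives the consequences for $T\ge n$, in the worst case over the dimension.

| Losses | Least optimization error plus stability | Gradients needed for the statistical rate |
|---|---|---|
| Convex | $\Theta(n^{-1/2}+n^{-1/4}T^{-1/8})$ | $\Theta(n^2)$ |
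| Strongly convex | $\Theta(n^{-1}+n^{-1/2}T^{-1/4})$ | $\Theta(n^2)$ |
| Convex and $L$-smooth | lower bound in Theorem 2 | $\tilde\Theta(\min\{n^2,\,n+n^{3/4}\sqrt L\})$ |

The main contribution is the lower bound. It makes no assumption on the form of the algorithm, so it covers averaging, momentum, regularization, random initialization, injected noise and ensembling.

## 2 Related work

Uniform stability is due to Bousquet and Elisseeff (2002). Shalev-Shwartz et al. (2010) applied it to regularized empirical minimizers in stochastic convex optimization. Hardt et al. (2016) proved that SGD is stable on $L$-smooth convex losses when $\eta_t\le2/L$. This gives the rate $1/\sqrt n$ in $O(n)$ steps if $L=O(\sqrt n)$. Increasing averaging weights were analyzed by Lacoste-Julien et al. (2012), Shamir and Zhang (2013) and Guo et al. (2020).

The closest work is Bassily et al. (2020). They showed that on nonsmooth losses, replacing one example moves the SGD iterates by $\Theta(\eta\sqrt T+\eta T/n)$ when $T\ge n$. Lei and Ying (2020) proved related upper bounds. These analyses need $n^2$ steps for the optimal rate. The lower bounds of Bassily et al. concern specific algorithms. They asked for lower bounds that survive general randomization, and for the oracle complexity of convex learning under stability or privacy constraints. We settle the stability questions. For privacy, Menart and Nikolov (2025) prove nonsmooth lower bounds for methods that access gradients through a private oracle.

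Chen et al. (2018) derived a trade-off between convergence and stability from statistical lower bounds. Attia and Koren (2022) nearly attained it with an accelerated method. Such statistical bounds do not depend on the number of gradients. Lower bounds for finite-sum optimization (Woodworth and Srebro, 2016) give only $\Omega(n)$ at accuracy $1/\sqrt n$. Amir et al. (2021) prove a lower bound that is restricted to full-batch methods. The quantity $1/(\epsilon\sqrt T)$ also appears in the study of reproducibility by Ahn et al. (2022), where every gradient is perturbed. In our setting gradients are exact and only one example changes.

Our construction uses several known tools: maxima of affine functions (Nemirovski and Yudin, 1983), local smoothing (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2016). Our use of random offsets to limit near-ties follows the ideas of Mulmuley et al. (1987) and Kalai and Vempala (2005).

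## 3 Preliminaries

We identify an example $z$ with its loss $f(\cdot;z)$. This is a convex function on $\mathbb R^d$ with a fixed choice of subgradient $\nabla f$ at each point. The set $\mathcal Z$ consists of all losses that satisfy the assumption in force. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $L=\infty$ means that smoothness is not required.

A **$T$-query algorithm** knows $n$, $\Omega$ and the class $\mathcal Z$. It makes at most $T$ adaptive queries $(x,j)\in\mathbb R^d\times[n]$ and receives $f(x;z_j)$ and $\nabla f(x;z_j)$ for each. It then outputs a point of $\Omega$. Its queries and output may be arbitrary measurable functions of the past and of its random coins.

**Definition 1.** The optimization error and the uniform stability of an algorithm $\mathcal A$ are
$$
\varepsilon_{\rm opt}=\sup_{\mathcal S}\Big(EF_{\mathcal S}(\mathcal A(\mathcal S))-\min_\Omega F_{\mathcal S}\Big),\qquad
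\varepsilon_{\rm stab}=\sup_{\mathcal S,\mathcal S',z}E\big[f(\mathcal A(\mathcal S);z)-f(\mathcal A(\mathcal S');z)\big],
$$
where $z\in\mathcal Z$, and $\mathcal S,\mathcal S'\in\mathcal Z^n$ differ in at most one position.

**Lemma 1** (Bousquet and Elisseeff, 2002; Hardt et al., 2016). *For an i.i.d. sample, the expected generalization error is at most $\varepsilon_{\rm stab}$.*

Thus $\varepsilon_{\rm opt}+\varepsilon_{\rm stab}$ bounds the excess testing error. Below, $c>0$ denotes an absolute constant and $C$ a constant that depends at most on $\alpha$. Both may change from line to line.

## 4 Main Theoretical Results

Our algorithm runs SGD with PIWA on a random subsample, so that a replaced example is often not used at all. Many passes can overfit that subsample (Vansover-Hager et al., 2025). A short second stage with fresh indices corrects this while moving the solution very little.

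**Algorithm 1: Two-stage SGD-PIWA** $(\lambda,G,\alpha>0,\ m\le T_0)$

Let $C_\alpha=(\alpha+1)^2/\min\{\alpha,1\}$ and $\rho=\sqrt{2C_\alpha}\,G/(\lambda\sqrt{T_0})$.

1. If $m\ge n$, let $\mathcal B=\mathcal S$. Otherwise let $\mathcal B$ consist of $m$ independent uniform draws from $\mathcal S$.
2. From a fixed $x_1\in\Omega$, run SGD on $F_{\mathcal B}$ with $\eta_t=2(\alpha+1)/(\lambda t)$. Let $\bar x=\sum_{t\le T_0}t^\alpha x_t\big/\sum_{t\le T_0}t^\alpha$. If $m\ge n$, output $\bar x$.
3. Otherwise, from $u_1=\bar x$, run SGD on $F_{\mathcal S}$ with fresh indices and step size $\eta=\rho/(G\sqrt m)$. Output $(u_1+\dots+u_m)/m$.

**Lemma 2.** *Suppose that on $\Omega$ all losses are $\lambda$-strongly convex and $\|\nabla f\|\le G$. Algorithm 1 makes at most $2T_0$ queries. When it is run with the same coins on datasets that differ in one position,*
$$
\varepsilon_{\rm opt}\le\frac{2C_\alpha G^2}{\lambda m},\qquad
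E\|\mathcal A(\mathcal S)-\mathcal A(\mathcal S')\|\le\frac{2G}{\lambda n}+8\rho\min\Big\{1,\frac mn\Big\}.
$$

### 4.1 General Convex Case

**Assumption 1.** (i) $\Omega$ is the unit ball of $\mathbb R^d$. (ii) Every loss is convex, $1$-Lipschitz and $L$-smooth, where $0<L\le\infty$.

**Theorem 1.** *Suppose Assumption 1 holds, $0<\epsilon\le1$ and $T\ge C/\epsilon^2$. With suitable parameters, Algorithm 1 applied to the losses $f+\frac\epsilon2\|\cdot\|^2$ is a $T$-query algorithm with $\varepsilon_{\rm opt}\le\epsilon$ and*
$$
\varepsilon_{\rm stab}\le C\min\Big\{1,\frac1{n\epsilon}\Big\}+C\min\Big\{1,\frac1{n\epsilon^2}\Big\}\frac1{\epsilon\sqrt T}.
$$

Our main theorem is the converse.

**Theorem 2.** *Let $0<\epsilon\le1/4000$, $T\ge\epsilon^{-2}$ and $d\ge T^{61}$. Under Assumption 1, every $T$-query algorithm with $\varepsilon_{\rm opt}\le\epsilon$ has*
$$
\varepsilon_{\rm stab}\ge c\min\Big\{1,\frac1{n\epsilon}\Big\}
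+c\min\Big\{1,\frac1{n\epsilon^2}\Big\}\min\left\{\frac1{\epsilon\sqrt T},\ \frac1T\sqrt{\frac{L}{\epsilon\ln T}}\right\}.
$$

**Remark.** The two theorems match whenever $L\ge T\ln T/\epsilon$, and in particular for nonsmooth losses. The hard losses are differentiable, so the choice of subgradients plays no role. The bound concerns differences of expected losses. It therefore also bounds from below the expected distance between the two outputs, under any coupling. We have not optimized the exponent of the dimension.

The idea of the proof is as follows. Each loss hides a useful direction, which can be observed only at points that correlate with a constant fraction of the examples. Every observation of this direction comes with a noise vector that is labelled by those examples. An accurate output must contain the useful directions, and $T$ queries cannot average the noise away. A convex test loss then detects the noise whose label contains example $i$. This noise is absent when example $i$ is removed.

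**Corollary 1.** *Suppose Assumption 1 holds with $L=\infty$, $T\ge n$ and $d\ge T^{61}$. Over all $T$-query algorithms,*
$$
\inf\,(\varepsilon_{\rm opt}+\varepsilon_{\rm stab})=\Theta\big(n^{-1/2}+n^{-1/4}T^{-1/8}\big).
$$

**Remark.** With $T=n$ the optimum is $n^{-3/8}$, whereas optimizing the SGD bounds of Bassily et al. (2020) gives $n^{-1/3}$. The lower bound concerns what uniform stability can certify. With $n$ steps and suitable averaging, SGD already has optimization error and expected generalization error $O(1/\sqrt n)$ (Koren et al., 2022). Uniform stability is therefore quadratically more expensive than generalization itself.

### 4.2 Strongly Convex Case

**Assumption 2.** (i) $\Omega$ is a ball centered at the origin. (ii) On $\Omega$, every loss is $1$-strongly convex and $\|\nabla f\|\le1$.

General $G$ and $\lambda$ reduce to this case if errors are measured in units of $G^2/\lambda$.

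**Theorem 3.** *Let $0<\epsilon\le12000^{-2}$, and put*
$$
\Gamma=\frac1n+\min\Big\{1,\frac1{n\epsilon}\Big\}\frac1{\sqrt T}.
$$
*Under Assumption 2 the following hold.*

*(i) If $T\ge C/\epsilon$, Algorithm 1 achieves $\varepsilon_{\rm opt}\le\epsilon$ and $\varepsilon_{\rm stab}\le C\Gamma$ with $T$ queries.*

*(ii) If $T\ge1/\epsilon$ and $d\ge T^{61}$, there is a ball $\Omega$ on which every $T$-query algorithm with $\varepsilon_{\rm opt}\le\epsilon$ has $\varepsilon_{\rm stab}\ge c\Gamma$.*

**Remark.** For large $n$ and $T\ge n$, balancing $\epsilon$ against $\Gamma$ gives the rate $n^{-1}+n^{-1/2}T^{-1/4}$. If $\epsilon\le1/n$, Algorithm 1 is exactly the SGD-PIWA method of Guo et al. (2020). In this regime that method has the optimal trade-off among all algorithms, up to constants, for every fixed $\alpha>0$.

### 4.3 Smooth Convex Case

Fix a sufficiently large absolute constant $K$. Let $T^*(n,L)$ be the least $T\ge n$ such that, in every dimension, some $T$-query algorithm has $\varepsilon_{\rm opt}+\varepsilon_{\rm stab}\le K/\sqrt n$ under Assumption 1.

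**Theorem 4.** *For all $n\ge(4000K)^2$ and $L>0$,*
$$
c\min\Big\{n^2,\ n+n^{3/4}\sqrt{L/\ln n}\Big\}\le T^*(n,L)\le C\min\Big\{n^2,\ \big(n+n^{3/4}\sqrt L\big)\ln n\Big\}.
$$

**Remark.** Up to logarithms, linear cost is possible exactly when $L\lesssim\sqrt n$. The threshold that comes from the step size condition $\eta_t\le2/L$ is thus a limit for all algorithms. Smoothness stops helping at $L\approx n^{5/2}$.

## 5 Conclusion

We determined the optimal trade-off between optimization error, uniform stability and the number of gradients for convex and strongly convex Lipschitz losses. Increasingly weighted averaging, combined with subsampling and a correction stage, attains it. Three questions remain open: the smallest dimension in which the lower bound holds, the full trade-off for intermediate smoothness, and the optimal trade-off for non-convex losses.

## Appendix A. Proof of Lemma 2

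Let $x_{\mathcal B}$ minimize $F_{\mathcal B}$ on $\Omega$. Suppose $\mathcal B$ and $\mathcal B'$ differ in $k$ positions. Adding the two strong convexity inequalities gives $\lambda\|x_{\mathcal B}-x_{\mathcal B'}\|^2\le(2Gk/|\mathcal B|)\|x_{\mathcal B}-x_{\mathcal B'}\|$, so
$$
\|x_{\mathcal B}-x_{\mathcal B'}\|\le\frac{2Gk}{\lambda|\mathcal B|}.\tag{1}
$$

**Optimization error.** The first stage is analyzed as in Guo et al. (2020). Condition on $\mathcal B$ and let $r_t=E\|x_t-x_{\mathcal B}\|^2$. Then
$$
EF_{\mathcal B}(x_t)-F_{\mathcal B}(x_{\mathcal B})\le\frac{r_t-r_{t+1}}{2\eta_t}-\frac\lambda2r_t+\frac{\eta_tG^2}2.
$$
Multiply by $t^\alpha$ and sum. The coefficient of $r_t$ is at most $\lambda\frac{t^{\alpha+1}-(t-1)^{\alpha+1}}{4(\alpha+1)}-\frac\lambda2t^\alpha\le0$. Also $\sum t^{\alpha-1}\le T_0^\alpha/\min\{\alpha,1\}$ and $\sum t^\alpha\ge T_0^{\alpha+1}/(\alpha+1)$. Jensen's inequality and strong convexity give
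$$
EF_{\mathcal B}(\bar x)-F_{\mathcal B}(x_{\mathcal B})\le\frac{C_\alpha G^2}{\lambda T_0},\qquad E\|\bar x-x_{\mathcal B}\|^2\le\rho^2.\tag{2}
$$
If $m\ge n$, both claims follow from (1) and (2). From now on let $m<n$.

Apply (1) and Lemma 1 to the uniform distribution on $\mathcal S$. This gives $EF_{\mathcal S}(x_{\mathcal B})-\min_\Omega F_{\mathcal S}\le2G^2/(\lambda m)$. The indices of the second stage are independent of $(\bar x,x_{\mathcal B})$, so the usual SGD bound gives
$$
E\big[F_{\mathcal S}(\mathcal A(\mathcal S))-F_{\mathcal S}(x_{\mathcal B})\big]\le\frac{\rho^2}{2\eta m}+\frac{\eta G^2}2=\frac{G\rho}{\sqrt m}\le\frac{\sqrt{2C_\alpha}\,G^2}{\lambda m}.
$$
The first claim follows because $C_\alpha\ge4$.

**Stability.** If the replaced index is not drawn for $\mathcal B$, then $\bar x=\bar x'$. Hence (1) and (2) give $E\|\bar x-\bar x'\|\le2G/(\lambda n)+2\rho m/n$.

For the second stage we use the recursion of Bassily et al. (2020). Let $\delta_t=\|u_t-u_t'\|$. A step on a shared example has $\delta_{t+1}^2\le\delta_t^2+4\eta^2G^2$, by monotonicity of subgradients. A step on the replaced example has $\delta_{t+1}\le\delta_t+2\eta G$. If there are $k'$ steps of the second kind, induction gives
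$$
\max_t\delta_t\le\delta_1+2\eta G\sqrt m+2\eta Gk'.
$$
All $\delta_t$ vanish unless the replaced index is drawn in one of the two stages, which has probability at most $2m/n$. Since $Ek'\le m/n$, we get $E\max_t\delta_t\le E\delta_1+6\rho m/n$. ∎

## Appendix B. Proof of Theorem 1

Use Lemma 2 with $\lambda=\epsilon$, $G=2$, $m=\lceil16C_\alpha/\epsilon^2\rceil$ and $T_0=\lfloor T/2\rfloor$. The regularizer adds at most $\epsilon/2$ to the error, so $\varepsilon_{\rm opt}\le\epsilon/2+8C_\alpha/(\epsilon m)\le\epsilon$. The original losses are $1$-Lipschitz. So $\varepsilon_{\rm stab}$ is at most the distance bound in Lemma 2, and it is also at most $2$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Reduction to small $\epsilon$

The first term comes from a standard statistical argument (compare Chen et al., 2018).

**Lemma 3.** *Under Assumption 1, if $\varepsilon_{\rm opt}\le\epsilon$ and $0<\epsilon\le1/2$, then $\varepsilon_{\rm stab}\ge1/(1+2n\epsilon)$.*

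*Proof.* Let $u$ be a unit vector and $k=\lceil2n\epsilon\rceil$. Let $\mathcal S_\pm$ consist of $k$ copies of $\pm\langle u,\cdot\rangle$ and $n-k$ zero losses. Accuracy forces $\pm E\langle u,\mathcal A(\mathcal S_\pm)\rangle\le-1/2$. The two datasets differ in $k$ positions, so $k\,\varepsilon_{\rm stab}\ge1$. ∎

**Proposition 1.** *Let $\epsilon\sqrt n\le1/2000$, $T\ge\epsilon^{-2}$, $13/\epsilon\le L<\infty$ and $d\ge T^{61}$. Every $T$-query algorithm with $\varepsilon_{\rm opt}\le\epsilon$ has*
$$
\varepsilon_{\rm stab}\ge\frac c\epsilon\left(T+\frac{T^2\ln T}{L\epsilon}\right)^{-1/2}.
$$

We first deduce Theorem 2. The case $L=\infty$ follows from the case $L=T\ln T/\epsilon$. If $L<13/\epsilon$, the last minimum in the theorem is at most $\epsilon$, and Lemma 3 suffices.

Otherwise let $n_0=\min\{n,\lfloor(4000\epsilon)^{-2}\rfloor\}$ and $q=\lfloor n/n_0\rfloor$. Given $n_0$ losses, run $\mathcal A$ on $q$ copies of each, padded with zero losses. Since $qn_0\ge n/2$, the resulting algorithm has optimization error at most $2\epsilon$. Its stability is at most $q\,\varepsilon_{\rm stab}$. Apply Proposition 1 with $(n_0,2\epsilon)$ and use $1/q\ge c\min\{1,1/(n\epsilon^2)\}$. Together with Lemma 3, this proves the theorem.

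The rest of this appendix proves Proposition 1. Its hypotheses imply $T\ge4\cdot10^6\,n$. We may assume that exactly $T$ queries are made.

### C.2 The construction

Set
$$
\nu=\frac1L,\qquad\tau=\frac1{2\sqrt n},\qquad\omega=2000\epsilon\sqrt n\le1,\qquad\beta=\frac{10n\ln T}\epsilon,
$$
$$
M=T^6,\qquad\kappa=T^{-4},\qquad\zeta=T^{-14},\qquad D=T^{29},\qquad d_0=T^{60}.
$$
View $\mathbb R^D$ as the first $D$ coordinates of $\mathbb R^{d_0}$. Fix unit vectors $v$ and $e_{I,s}$ in $\mathbb R^D$, for $I\subseteq[n]$ and $s\in[M]$. We require that each $e_{I,s}$ is orthogonal to $v$, and that distinct $e_{I,s}$ have inner products at most $\zeta$ in absolute value. Normalized random sign vectors in $v^\perp$ have this property with positive probability, by Hoeffding's inequality and $(2^nM)^2e^{-(D-1)\zeta^2/2}<1$.

Write $y=(y^0,y^1,\dots,y^n)$ with blocks in $\mathbb R^{d_0}$. Any remaining coordinates of $\mathbb R^d$ are ignored.

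A **piece** is a triple $p=(j,I,s)$ with $j\in[n]$. It belongs to loss $j$ and has **label** $I$, and we write $e_p=e_{I,s}$. Give the pieces independent exponential **offsets** $b_p$ of rate $\beta$. Define
$$
a_p(y)=\frac2n\sum_{i\in I}(y^0_i-\tau)+\frac1{20}\langle e_p-\omega v,\,y^j\rangle-\tau+b_p,
$$
$$
H_j(y)=\max\Big\{0,\ \ 5(\|y^0\|-1),\ \ 5\big(\|y^j\|-n^{-1/2}\big),\ \ \max_{p\text{ of loss }j}a_p(y)\Big\}.\tag{3}
$$
Every term in (3) is convex and $5$-Lipschitz.

Let $H_j^\nu(y)=\min_u\{H_j(u)+\|u-y\|^2/(2\nu)\}$ be the Moreau envelope. We call its minimizer $\hat y$ the proximal point. The envelope is convex, $5$-Lipschitz and $L$-smooth. It satisfies
$$
H_j-\tfrac{25}2\nu\le H_j^\nu\le H_j,\qquad\nabla H_j^\nu(y)=\frac{y-\hat y}\nu=\sum_q\pi_q\nabla q(\hat y),\tag{4}
$$
where $\pi$ is a probability vector on the terms $q$ of (3) that attain the maximum at $\hat y$. These terms are differentiable at $\hat y$, because $H_j\ge0$. If $\pi$ is not unique, take the one of least norm.

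Define
$$
f_j(y)=\tfrac16\big(H_j^\nu(y)-y^0_j\big).
$$
Let $Q_0,\dots,Q_n$ be independent uniformly random orthogonal matrices on $\mathbb R^{d_0}$. The dataset $\mathcal S$ consists of $f_1,\dots,f_n$, presented to the algorithm in the coordinates $x^j=Q_jy^j$. The dataset $\mathcal S^{(i)}$ replaces $f_i$ by the zero loss, which has no pieces. Every realization satisfies Assumption 1. We describe all points in $y$-coordinates. Probabilities refer to the rotations, the offsets and the algorithm's coins.

Let $\mathcal O$ be the event that all offsets are at most $\epsilon$. Then $\Pr(\mathcal O^c)\le n2^nMe^{-\beta\epsilon}\le1/T$.

**Lemma 4.** *Let $p=(j,I,s)$ and $b_p\le\epsilon$. If $a_p(y)$ is at least each of the first three terms of (3), then $\|y^0\|\le2$, $\|y^j\|\le2/\sqrt n$ and $|I|\ge n/256$.*

*Proof.* Let $h=a_p(y)\ge0$. We have $\|y^0\|\le1+h/5$, $\|y^j\|\le n^{-1/2}+h/5$, and
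$$
h\le\frac{2\sqrt{|I|}}n\|y^0\|+\frac{\|y^j\|}{10}-\tau+\epsilon.
$$
Hence $h\le2.1/\sqrt n+0.42h$, so $h\le5/\sqrt n$. This gives both norm bounds. Substituting them in the display yields $4\sqrt{|I|}/n\ge\tau-\epsilon-1/(5\sqrt n)\ge1/(4\sqrt n)$. ∎

### C.3 Few pieces are observed

A **run** is an execution on $\mathcal S$ or on some $\mathcal S^{(i)}$, possibly after a fixed set of pieces has been deleted from (3). Let $(y_t,j_t)$ be its queries and $\hat y_t$ the proximal points. For a query to the zero loss, put $\hat y_t=y_t$.

A retained piece $p$ of loss $j_t$ is **active** at step $t$ if $a_p(\hat y_t)=H_{j_t}(\hat y_t)$. Let $R$ be the set of pieces that are ever active, and let $R_j$ be those of loss $j$. Let $R_j(k)$ be those active during the first $k$ queries to loss $j$. For a piece of loss $j_t$, put
$$
\sigma_t(p)=H_{j_t}(\hat y_t)-\big(a_p(\hat y_t)-b_p\big).
$$
Finally let $\Lambda_t=\sum_pe^{-\beta\sigma_t(p)}$, summed over the retained pieces $p\notin R$ of loss $j_t$.

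**Lemma 5.** *In every run, for all $j$, $k\ge1$ and $t$,*
$$
E|R_j(k)|\le4k+3200\nu\beta k^2,\qquad E\Lambda_t\le E|R|\le T^5.
$$

*Proof.* Fix a retained piece $p$ of loss $j$, and condition on all randomness except $b_p$. Consider the run with $p$ also deleted, and mark its quantities with a minus sign. If that run queries loss $j$ at step $t$, let
$$
\theta_t=H_j^-(\hat y_t^-)-\big(a_p(\hat y_t^-)-b_p\big).
$$
Otherwise let $\theta_t=\infty$. These thresholds do not depend on $b_p$, so almost surely none of them equals $b_p$.

Suppose the two runs agree before step $t$ and now query loss $j$ at $y$. If $b_p<\theta_t$, then $H_j\ge H_j^-$ with equality at $\hat y^-$. So the proximal points and the oracle answers coincide, and $p$ is inactive.

Suppose instead that $g=b_p-\theta_t>0$, and let $\delta=\|\hat y-\hat y^-\|$. By (4), the function $u\mapsto\sum_q\pi_qq(u)+\|u-y\|^2/(2\nu)$ is minimized at $\hat y$, with value $H_j^\nu(y)$. It is $1/\nu$-strongly convex. Evaluating it at $\hat y^-$ gives
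$$
H_j^\nu(y)+\frac{\delta^2}{2\nu}\le(H_j^-)^\nu(y)+\pi_pg.
$$
On the other hand,
$$
H_j^\nu(y)-(H_j^-)^\nu(y)\ge H_j(\hat y)-H_j^-(\hat y)\ge\max\{0,\,g-10\delta\}.
$$
Considering the cases $\delta\le g/20$ and $\delta>g/20$, we obtain
$$
\pi_p\ge\min\Big\{\frac12,\ \frac g{800\nu}\Big\}>0.\tag{5}
$$
So $p$ first becomes active at the first step with $b_p>\theta_t$.

Let $\mathcal T$ be the set of steps at which the run without $p$ makes its first $k$ queries to loss $j$. Then $p\in R_j(k)$ exactly when $b_p>\theta_t$ for some $t\in\mathcal T$. Put $\Delta=1/(2k\beta)$, and split $R_j(k)$ according to the value of $g$ at first activation.

- *Pieces with $g\ge\Delta$.* By (5) and $\sum_q\pi_q=1$, each query contributes at most $2+800\nu/\Delta$ of these.
- *Pieces with $g<\Delta$.* For every real $\theta$, the exponential law satisfies $\Pr(\theta<b_p<\theta+\Delta)\le\beta\Delta\Pr(b_p>\theta)$. So $p$ is of this kind with probability at most $k\beta\Delta\Pr(p\in R_j(k))$.

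Summing over $p$ gives $E|R_j(k)|\le2k+1600\nu\beta k^2+\frac12E|R_j(k)|$, which is the first claim. Taking $k=T$ and using $\nu\le\epsilon/13$ gives $E|R|\le4nT+2500n^2T^2\ln T\le T^5$.

Finally, if $p\notin R$, the two runs agree throughout. Then $\sigma_t(p)=\theta_t>0$ whenever $j_t=j$. The term of $p$ in $\Lambda_t$ is therefore at most the conditional probability of $b_p>\theta_t$. This is at most the conditional probability of $p\in R$. Take expectations and sum over $p$. ∎

### C.4 The algorithm stays near the observed span

The **$i$-restricted run** is the run on $\mathcal S^{(i)}$ in which all pieces whose label contains $i$ are deleted.

**Lemma 6.** *Every run has an event $\mathcal G$ of probability at least $1-2/T$, not depending on the offsets of deleted pieces, on which $|R|<M$ and the following holds. Let $y$ be the output or a proximal point. If $j\ge1$ and $\|y^j\|\le2$, then*
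$$
|\langle e_p,y^j\rangle|\le\kappa\quad\text{for every piece }p\notin R\text{ of loss }j,\text{ retained or deleted},\tag{6}
$$
$$
\Big|\langle v,y^j\rangle+\omega\sum_{p\in R_j}\langle e_p,y^j\rangle\Big|\le\kappa.\tag{7}
$$
*In the $i$-restricted run, $\|y^0\|\le2$ also implies $|y^0_i|\le\kappa$.*

Here, in a run on $\mathcal S^{(i)}$, we have $R_i=\emptyset$, and all pieces of loss $i$ count as deleted.

*Proof.* For $j\ge1$ let $V_j=\operatorname{span}\{e_p-\omega v:p\in R_j\}$. Let $V_0$ be spanned by the first $n$ coordinate vectors, omitting the $i$-th in the $i$-restricted run. By (4), each block of the envelope's gradient has the form $\mu\hat y_t^j+h$ with $\mu\ge0$ and $h\in V_j$. Hence
$$
\hat y_t^j=\frac{y_t^j-\nu h}{1+\nu\mu}.\tag{8}
$$
So block $j$ of the returned gradient is a multiple of $y_t^j$ plus a vector $h_t\in V_j\subseteq\mathbb R^D$.

Fix a block $j$, and condition on the coins, the offsets and the other rotations. Reveal in turn $y_1^j,\ Q_jh_1,\ y_2^j,\ Q_jh_2,\dots$, where $y_{T+1}$ denotes the output. These values determine the run. Each of them is the value of $Q_j^\top$ or $Q_j$ at a vector determined by the earlier ones. Thus, before step $t$, the matrix $Q_j$ is uniform among the orthogonal maps with its known restriction to
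$$
W_t=\operatorname{span}\{y_r^j,h_r:r<t\}.
$$

Let $\xi_t$ be the normalized component of $y_t^j$ orthogonal to $W_t$, or zero if there is none. When nonzero, $\xi_t$ is conditionally uniform on the unit sphere of $W_t^\perp$. Let $P$ be the projection onto $\mathbb R^D$. Then $E\|P\xi_t\|^2\le D/(d_0-2T)$. By Markov's inequality,
$$
\sum_{t\le T+1}\|P\xi_t\|^2\le\zeta^2/4\tag{9}
$$
fails with probability at most $5/T^2$. Let $\mathcal G$ be the event that (9) holds in all $n+1$ blocks and $|R|<M$. By Lemma 5, $\Pr(\mathcal G)\ge1-2/T$.

Work on $\mathcal G$. By induction, $y_t^j=\xi+h$ with $\xi\in\operatorname{span}\{\xi_r:r\le t\}$ and $h\in V_j$. The nonzero $\xi_r$ are orthonormal, so (9) gives $\|P\xi\|\le\zeta\|\xi\|/2$. Moreover, $\|y_t^j\|\ge\|\xi-P\xi\|\ge\|\xi\|/2$. Therefore
$$
\operatorname{dist}(Py_t^j,V_j)\le\zeta\|y_t^j\|.
$$
By (8) and $\|y_t-\hat y_t\|\le5\nu\le1$, every block in the statement satisfies $\operatorname{dist}(Py^j,V_j)\le3\zeta$. This proves the claim about $y_i^0$.

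For $j\ge1$, write the projection of $y^j$ onto $V_j$ as $\sum_{p\in R_j}c_p(e_p-\omega v)$, and put $c_p=0$ for $p\notin R_j$. The Gram matrix of $\{e_p\}_{p\in R_j}$ has least eigenvalue at least $1-M\zeta\ge1/4$. Hence $\sum c_p^2\le16$ and $\sum|c_p|\le4\sqrt M$. It follows that
$$
|\langle e_p,y^j\rangle-c_p|\le7\sqrt M\zeta,\qquad\Big|\langle v,y^j\rangle+\omega\sum c_p\Big|\le3\zeta.
$$
Since $10M^{3/2}\zeta\le\kappa$, we obtain (6) and (7). ∎

### C.5 A removed example leaves no trace

**Lemma 7.** *Let $y$ be the output on $\mathcal S^{(i)}$, with no pieces deleted from the other losses. With probability at least $1-4/T$, we have $|\langle e_p,y^j\rangle|\le\kappa$ for all $p=(j,I,s)$ with $i\in I$.*

*Proof.* Consider the $i$-restricted run and its event $\mathcal G$. On $\mathcal G$, its output has the stated property by (6). The unrestricted run coincides with it provided that
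$$
b_p<\sigma_t(p)\quad\text{for every }t\text{ with }j_t\ne i\text{ and every deleted piece }p\text{ of loss }j_t.\tag{10}
$$
Here $\sigma_t$ refers to the restricted run, so it is independent of the deleted offsets.

On $\mathcal O$, Lemma 4 gives (10) at every step where $\|\hat y_t^0\|>2$ or $\|\hat y_t^{j_t}\|>2$. Consider any other step and a deleted piece $p=(j_t,I,s)$. On $\mathcal G$ we have $|R|<M$, so there is a piece $p'=(j_t,I\setminus\{i\},s')\notin R$. By Lemma 6,
$$
\sigma_t(p)-\sigma_t(p')=\frac2n\big(\tau-(\hat y_t^0)_i\big)+\frac1{20}\langle e_{p'}-e_p,\hat y_t^{j_t}\rangle\ge\frac{2\tau}n-3\kappa\ge\frac\tau n.
$$
Given the restricted run, the probability that $b_p\ge\sigma_t(p)$ is thus at most $e^{-\beta\tau/n}e^{-\beta\sigma_t(p')}$. Each $p'$ serves at most $M$ pieces $p$. By Lemma 5, the probability that $\mathcal G\cap\mathcal O$ holds and (10) fails is at most
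$$
Me^{-\beta\tau/n}\sum_tE\Lambda_t\le T^{12}e^{-\beta\tau/n}\le1/T,
$$
because $\beta\tau/n\ge10^4\ln T$. Adding $\Pr(\mathcal G^c)+\Pr(\mathcal O^c)\le3/T$ completes the proof. ∎

### C.6 Proof of Proposition 1

Let $y$ be the output on $\mathcal S$ with no pieces deleted, and let $\mathcal G$ refer to this run. Define
$$
\Psi=\frac1{\sqrt n}\sum_{j=1}^n\langle v,y^j\rangle\in[-1,1].
$$

**Step 1: accuracy forces $E\Psi\ge0.3$.** On $\mathcal G$, each loss $j$ has a piece $p\notin R$ with label $[n]$. By (6),
$$
H_j(y)\ge\frac12a_p(y)\ge\frac1n\sum_{i=1}^ny_i^0-\frac{3\tau}2-\frac\omega{40}\langle v,y^j\rangle-\kappa.
$$
Average over $j$, and use (4) together with $\kappa\le\epsilon$ and $25\nu/2\le\epsilon$. This gives
$$
6F_{\mathcal S}(y)\ge-\tfrac32\tau-50\epsilon\Psi-2\epsilon.
$$

Define $y_*$ by $(y_*^0)_i=\frac32\tau+25\epsilon$ for $i\le n$ and $y_*^j=\tau v$ for $j\ge1$, with all other coordinates zero. Then $\|y_*\|^2=(3/4+25\epsilon\sqrt n)^2+1/4<1$. Since $\omega\tau/20=50\epsilon$, every piece has $a_p(y_*)\le b_p$. On $\mathcal O$ we therefore have $H_j(y_*)\le\epsilon$ and $6F_{\mathcal S}(y_*)\le-\frac32\tau-24\epsilon$. So on $\mathcal G\cap\mathcal O$,
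$$
6\big(F_{\mathcal S}(y)-F_{\mathcal S}(y_*)\big)\ge22\epsilon-50\epsilon\Psi.
$$
Outside this event, which happens with probability at most $3/T$, the inequality fails by at most $13$. Taking expectations gives $6\epsilon\ge22\epsilon-50\epsilon E\Psi-39/T$. Since $39/T\le\epsilon$, we get $E\Psi\ge0.3$.

**Step 2: the test losses.** Put
$$
k=\lceil100T/n\rceil,\qquad R^*=\bigcup_jR_j(k),\qquad U=\big\lceil100n(4k+3200\nu\beta k^2)\big\rceil.
$$
Since $k\le101T/n$, we have $U=O\big(T+T^2\ln T/(L\epsilon)\big)$ and $U\le M$. Lemma 5 gives $\Pr(|R^*|>U)\le0.01$.

For $i\in[n]$, define
$$
\phi_i(u)=\frac1{2\sqrt U}\max_{\mathcal P}\sum_{p=(j,I,s)\in\mathcal P}\langle-e_p,u^j\rangle.
$$
The maximum is over all sets $\mathcal P$ of at most $U$ pieces whose labels contain $i$, including the empty set. The function $\phi_i$ is convex and nonnegative, with $\phi_i(0)=0$. It is $1$-Lipschitz because $U+U^2\zeta\le4U$.

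**Step 3: the tests are large on $\mathcal S$.** The event $\mathcal E=\mathcal G\cap\mathcal O\cap\{|R^*|\le U\}$ has probability at least $0.98$. On $\mathcal E$, Lemma 4 shows that every piece in $R^*$ has a label of size at least $n/256$. Hence
$$
\frac1n\sum_{i=1}^n\phi_i(y)\ge\frac1{512\sqrt U}\sum_{p=(j,I,s)\in R^*}\max\{0,-\langle e_p,y^j\rangle\}.\tag{11}
$$
At most $n/100$ losses are queried more than $k$ times. By the Cauchy–Schwarz inequality, they contribute at most $0.1$ to $\Psi$. Every other loss has $R_j\subseteq R^*$. By (7), the sum in (11) is therefore at least
$$
\frac{\sqrt n}\omega\big(\Psi-0.1-\sqrt n\,\kappa\big)\ge\frac{\Psi-0.11}{2000\epsilon}.
$$
By Step 1, $E[(\Psi-0.11)\mathbf 1_{\mathcal E}]\ge0.17$. Since each $\phi_i$ is nonnegative, some $i$ satisfies
$$
E\phi_i(y)\ge\frac{10^{-7}}{\epsilon\sqrt U}.
$$

**Step 4: comparison with $\mathcal S^{(i)}$.** Let $y'$ be the output on $\mathcal S^{(i)}$. Lemma 7 gives $E\phi_i(y')\le\sqrt U\kappa+4/T\le5/T$.

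The Moreau envelope $\phi_i^\nu$ satisfies Assumption 1 and lies between $\phi_i-\nu/2$ and $\phi_i$. Use it as the test loss in Definition 1 for each realization of the rotations and offsets, and then average. We obtain
$$
\varepsilon_{\rm stab}\ge\frac{10^{-7}}{\epsilon\sqrt U}-\frac5T-\frac\nu2\ge\frac{10^{-7}}{\epsilon\sqrt U}-\epsilon.
$$
Lemma 3 gives $\varepsilon_{\rm stab}\ge1/(1+2n\epsilon)\ge\epsilon$. Thus $2\varepsilon_{\rm stab}\ge10^{-7}/(\epsilon\sqrt U)$. This proves Proposition 1, and with it Theorem 2. ∎

## Appendix D. Proof of Corollary 1

For the upper bound, apply Theorem 1 with $\alpha=1$ and $\epsilon=C(n^{-1/2}+n^{-1/4}T^{-1/8})$. If this value exceeds $1$, output the origin.

For the lower bound, let $s=\varepsilon_{\rm opt}+\varepsilon_{\rm stab}$. Lemma 3 with $\epsilon=1/(2\sqrt n)$ shows that $s\ge1/(2\sqrt n)$. If $2s>1/4000$, there is nothing more to prove. Otherwise Theorem 2 applies with $\epsilon=2s$, since $T\ge n\ge\epsilon^{-2}$. It gives $s\ge c/(ns^3\sqrt T)$, that is, $s\ge cn^{-1/4}T^{-1/8}$. ∎

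## Appendix E. Proof of Theorem 3

For (i), use Lemma 2 with $\lambda=G=1$, $m=\lceil2C_\alpha/\epsilon\rceil$ and $T_0=\lfloor T/2\rfloor$.

For (ii), let $\Omega$ have radius $r$, where $\sqrt\epsilon\le r\le1/12000$. If $f$ is convex and $1$-Lipschitz, then
$$
\tilde f(x)=\frac r2f(x/r)+\frac12\|x\|^2
$$
satisfies Assumption 2. Run the given algorithm on the transformed losses and divide its output by $r$. This is a $T$-query algorithm under Assumption 1 with $L=\infty$.

Its optimization error is at most $(2/r)(\epsilon+r^2/2)\le3r$. Its stability is at most $4\varepsilon_{\rm stab}/r$, because both $\tilde f$ and $\frac12\|x\|^2$ are admissible test losses. Theorem 2 now gives
$$
\varepsilon_{\rm stab}\ge c\min\Big\{r,\frac1n\Big\}+c\min\Big\{1,\frac1{nr^2}\Big\}\frac1{\sqrt T}.
$$
The choice $r=1/12000$ yields the first term of $\Gamma$, and $r=\sqrt\epsilon$ yields the second. Choose the radius that corresponds to the larger term. ∎

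## Appendix F. Proof of Theorem 4

**Lower bound.** Apply Theorem 2 with $\epsilon=K/\sqrt n$ and $T=T^*\ge n$. It gives
$$
\frac1{\sqrt n}\ge c\min\left\{\sqrt{\frac nT},\ \frac{n^{1/4}}T\sqrt{\frac L{\ln T}}\right\}.
$$
So $T\ge cn^2$ or $T\ge cn^{3/4}\sqrt{L/\ln T}$. If $T\le n^2$, then $\ln T\le2\ln n$. Combining this with $T\ge n$ proves the claim.

**Upper bound.** Theorem 1 with $\epsilon=C/\sqrt n$ shows that $n^2$ queries suffice.

For the other bound we use Theorem 2.1 of Allen-Zhu (2018). Consider the average of $n$ convex $L$-smooth functions plus a known $\lambda$-strongly convex proximal term, with initial objective gap $\Delta_0$. That theorem states that Katyusha reaches expected gap $\delta$ with $O\big((n+\sqrt{nL/\lambda})\log(\Delta_0/\delta)\big)$ gradient evaluations.

Take the proximal term to be $\frac\lambda2\|x\|^2$ plus the indicator of $\Omega$. Let $\lambda=n^{-1/2}$ and $\delta=n^{-3/2}$, and start at the origin, so that $\Delta_0\le1$. The cost is $O((n+n^{3/4}\sqrt L)\ln n)$, and $\varepsilon_{\rm opt}\le\lambda/2+\delta$.

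The expected distance from the output to the regularized minimizer is at most $\sqrt{2\delta/\lambda}=\sqrt{2/n}$. By (1) with $G=2$, the regularized minimizers of two datasets that differ in one position are within $4/\sqrt n$ of each other. Hence $\varepsilon_{\rm stab}\le7/\sqrt n$. ∎
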